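# Provable Equivalence of Gradient-Matching Condensation and Coreset Selection via Activity Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset condensation synthesizes training samples instead of selecting them, on the premise that this freedom buys much smaller datasets. For hinge-loss gradient matching, existing theory confirms the premise while the samples stay active and leaves the switching regime open. We show that under switching the advantage in the classwise matching objective almost disappears, on every dataset and in every dimension. Suppose that $m$ synthetic samples, with arbitrary locations and real weights, achieve matching error $\varepsilon$ for scale-free hinge heads or for a wide ReLU network at initialization. Then a convex combination of $O(m\log(1/\varepsilon))$ real samples achieves the same error and can be found in polynomial time. The logarithm is necessary. For an additional factor $\sqrt{\log m}$, the result covers ordinary hinge-loss SVMs with Gaussian heads, and the coreset can be drawn from a clustering of the inputs with no knowledge of the model. For ReLU feature matching, whose features do not jump, the corresponding sharp size is $m^{2/3}\varepsilon^{-2/3}$.

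## 1 Introduction

A large training set can be reduced by selecting some of its samples or by synthesizing new ones. Synthesis, known as dataset distillation or condensation (Wang et al., 2018; Zhao et al., 2021), contains selection as a special case but requires an expensive nonconvex optimization. Whether the expense is justified is disputed. Recent benchmarks find that good coresets match or exceed distilled sets on large datasets (Mittal et al., 2026).

Anonymous (n.d.) gives a theoretical case for synthesis. That work studies classwise gradient matching for hinge-loss SVMs under a signal–noise model. While every sample is hinge-active, the condensed sample contracts to the class mean. Its certified signal-to-residual ratio then exceeds that of a random real sample by a factor of order $\sqrt n$. The certificate is lost once activity switching dominates (Remark 3.10(iii) there). The comparison also involves only one sample per class and only random selection. This suggests a question: *when samples switch between active and inactive, how much better can the best synthetic set be than the best subset?*

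We answer this question for the matching objective itself, averaged over random heads. The answer is a logarithmic factor. It needs no data model and applies to global minimizers, so it constrains every optimizer of that objective.

The reason is that a switching gradient responds to the position of a sample at every spatial scale. At each scale, a synthetic set of size $m$ contributes an operator of rank at most $m$. The real mass that this operator misses must appear in the matching error. A small error therefore forces the real gradients to lie near a subspace of dimension about $m$, and such gradients can be matched by selection.

We make three contributions.

1. We prove an instance-by-instance equivalence between synthesis and selection, with a sharp logarithmic factor (Theorems 3.1 and 3.2). This also gives a polynomial-time logarithmic approximation to the smallest condensed set of a prescribed error.
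2. We show that a good synthetic set for one switching model forces the inputs to cluster. Sampling within clusters then gives a single random coreset that is equally accurate for a broad family of models (Theorem 3.6).
3. We determine the polynomial advantage of synthesis for ReLU feature matching (Theorem 3.8). This isolates the jump in the gradient as the cause of the equivalence.

Table 1 places these results among earlier ones.

**Table 1:** Guarantees for synthetic sets and coresets.

| Work | Data | Dimension | Guarantee |
|---|---|---|---|
| Anonymous (n.d.) | Signal–noise model | High | Condensed versus random, one sample per class |
| Karnin & Liberty (2019) | Worst case | Any | Upper bounds for subsets |
| Beck (1984); Alexander (1990) | Uniform measures | Fixed | Lower bounds for free points |
| Hayakawa et al. (2022) | Any | Any | Upper bounds for subsets |
| **This work** | **Every dataset** | **Any** | **Best synthetic set versus best subset** |

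### 1.1 Related Works

#### 1.1.1 Dataset Condensation and Coresets

Gradient matching is due to Zhao et al. (2021), and feature matching to Zhao & Bilen (2023). Most of the theory constructs small synthetic sets for particular learners, such as kernel ridge regression (Maalouf et al., 2023; Chen et al., 2024) or networks that learn low-dimensional tasks (Kinoshita et al., 2026). On the selection side, Mirzasoleiman et al. (2020) approximate gradients by weighted medoids, and Karnin & Liberty (2019) bound worst-case coreset sizes through discrepancy. Li et al. (2021) prove lower bounds against arbitrary summaries of $\ell_p$ losses on constructed hard instances. Worst-case results of this kind leave open a large advantage for synthesis on favorable data. To our knowledge, no earlier result excludes such an advantage on every dataset.

#### 1.1.2 Kernel Quadrature

The averaged matching objective is a kernel quadrature error. Hayakawa et al. (2022) bound such errors from above using the kernel spectrum and convex weights. Lower bounds for distance kernels and uniform measures go back to Beck (1984) and Alexander (1990). For Sobolev spaces on convex domains of fixed dimension, Krieg & Sonnleitner (2024) characterize the quality of a node set by its distance function.

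The technique closest to ours is the variant of Schur's product theorem due to Vybíral (2020). Hinrichs et al. (2021) and Krieg & Vybíral (2023) use it to prove quadrature lower bounds for squares of kernels and sums of squares. Lemma 3.3(i) builds on that trace-versus-rank idea. Our additions are to retain the residual of each training sample, to relate these residuals across scales, and to convert them into a coreset for the same data.

## 2 Preliminaries

This section defines the condensed sets, the matching objectives, the assumptions and the selection algorithm. The symbols $c,C$ denote positive constants, which are absolute unless a model is fixed. We use $\lesssim$ and $\asymp$ for inequalities up to such constants. Tensors carry the Euclidean norm.

### 2.1 Data and condensed sets

Classwise matching treats each class separately, so we fix one class block $\mathcal T=(x_1,\dots,x_n)$ in $\mathbb R^d$ with $\|x_i\|\le1$. Repeated points are allowed. A constant coordinate $e_0$ supplies the bias, and we write

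$$z(x)=(1,x),\qquad \omega(x)=\|z(x)\|,\qquad \theta(x)=z(x)/\omega(x).$$

For two inputs, put $t=\langle\theta(x),\theta(x')\rangle$.

A *synthetic set* of size $m\ge1$ is $\mathcal S=\{(\tilde x_j,c_j)\}_{j\le m}$ with arbitrary $\tilde x_j\in\mathbb R^d$ and $c_j\in\mathbb R$. It is a *coreset* if all $\tilde x_j$ belong to $\mathcal T$ and the $c_j$ are nonnegative and sum to one. Define

$$\eta_{\mathcal S}=\frac1n\sum_i\delta_{x_i}-\sum_jc_j\delta_{\tilde x_j}.$$

### 2.2 Matching objectives

For a map $\Phi$ from $\mathbb R^d$ to a Hilbert space, the *matching error* is

$$\mathrm{err}_\Phi(\mathcal S)=\Big\|\int\Phi\,d\eta_{\mathcal S}\Big\|.$$

When $\Phi(x)$ is the per-sample gradient, viewed as a function of a random head, $\mathrm{err}_\Phi^2$ is the expected squared gradient mismatch. Let $g\sim\mathcal N(0,I_{d+1})$. We consider four models.

**(a) Hinge-loss SVM.** For the class label $y\in\{\pm1\}$, let $\Phi(x)(w)=\mathbb 1\{y\langle w,z\rangle<1\}\,yz$. The head is $w=\bar w+\sigma g$, where $\bar w$ is independent of $g$ and $\|\bar w\|\le R$. With $\bar w=0$, this gives the classwise discrepancy in Eq. (6) of Anonymous (n.d.), with a bias coordinate and averaged over the initialization. A random $\bar w$ covers Gaussian perturbations of training checkpoints.

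**(b) Scale-free hinge heads.** Let $\Phi(x)(g)=\mathbb 1\{\langle g,z\rangle<0\}\,z$. This is the limit of (a) as $\sigma\to\infty$.

**(c) Wide ReLU networks.** Take an infinitely wide fully connected network on $z$ with $H$ hidden layers and zero initial output. Its per-sample hinge gradients have the neural tangent kernel $\omega\omega'\Theta_H(t)$ as their Gram kernel (Jacot et al., 2018). Let $\Phi$ be any feature map of this kernel, whose formula is recalled in Appendix A.

**(d) ReLU feature matching.** Let $\Phi(x)(g)=\langle g,z\rangle_+$. This model matches features instead of gradients and serves as a comparison.

### 2.3 Assumptions

For a finitely supported signed measure $\eta$, let $M_q(\eta)=\int\omega\,\theta^{\otimes q}\,d\eta$.

**Assumption 2.1.** Fix $A\ge1$ and $s\in\{1/2,3/2\}$. Each result states which of the following conditions it uses.

**A1. Sensitivity to all scales.** For every finitely supported $\eta$ on $\mathbb R^d$,
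$$\sum_{j\ge1}j^{-1-s}\|M_{2j}(\eta)\|^2\le A^2\Big\|\int\Phi\,d\eta\Big\|^2 .$$

**A2. Matching upper bound.** For every $\eta$ supported on $\mathcal T$,
$$\Big\|\int\Phi\,d\eta\Big\|^2\le A^2\sum_{q\ge0}(q+1)^{-1-s}\|M_q(\eta)\|^2 .$$

**A3. Bounded switching rate.** For all $x,x'\in\mathcal T$, $\ \|\Phi(x)-\Phi(x')\|^2\le A^2\|x-x'\|$.

**Proposition 2.2** (The models satisfy the assumptions)**.** *The following hold with $A$ independent of $d$, $n$ and the data.*

*(i) Models (b) and (c) satisfy A1–A3 with $s=1/2$. In (c), $A$ depends on $H$.*

*(ii) Model (a) satisfies A1 with $s=1/2$ and A3, with $A$ depending on $\sigma$ and $R$. It also satisfies A2 if $\bar w=0$ and the real samples have a common norm.*

*(iii) Model (d) satisfies A1 and A2 with $s=3/2$.*

### 2.4 Selection algorithm

**Algorithm 1: Subspace fitting and balanced rounding**

**Input:** the Gram matrix of $\Phi(x_1),\dots,\Phi(x_n)$ and a tolerance $\varepsilon>0$.

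For $k=1,\dots,n$:

1. On the span of the $\Phi(x_i)$, minimize $\frac1n\sum_i\|(I-X)\Phi(x_i)\|$ over $0\preceq X\preceq I$ with $\operatorname{tr}X\le k$, to additive accuracy $\varepsilon$.
2. Let $V$ be spanned by the eigenvectors of $X$ with eigenvalue above $1/2$. Set $\delta_i=\operatorname{dist}(\Phi(x_i),V)+\varepsilon$.
3. Round the uniform weights to at most $6k+4$ nonzero weights by the procedure in Appendix B.2.
4. If the resulting coreset has error at most $\varepsilon$, return it.

Step 1 is the convex relaxation of Lerman et al. (2015). Step 3 is an iterated rounding in the spirit of Bansal (2019). Each round solves one convex program and at most $n$ eigenvalue problems, so the algorithm runs in polynomial time.

## 3 Main Results

We first state the equivalence and its sharpness. Its two ingredients follow in Sections 3.2 and 3.3, and further consequences in Sections 3.4 and 3.5. Deferred proofs are in the appendices. Throughout,

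$$L=L(m,\varepsilon)=\Big\lceil2\log_2\Big(2+\frac1{m\varepsilon^2}\Big)\Big\rceil,$$

so that $L\lesssim\log(1/\varepsilon)$ for $\varepsilon\le1/2$.

### 3.1 Selection matches synthesis on every dataset

**Theorem 3.1** (Equivalence up to a logarithm)**.** *Assume A1 and A2 with $s=1/2$. Suppose some synthetic set of size $m$ has error at most $\varepsilon$. Then Algorithm 1 returns a coreset with error at most $\varepsilon$ and size at most*

$$C A^4\, m\,L.$$

The algorithm sees neither the synthetic set nor $m$. The synthetic set may use inputs of any norm and weights of either sign, whereas the coreset is a convex combination of real samples.

**Theorem 3.2** (The logarithm is necessary)**.** *Consider model (b), or model (a) with $\bar w=0$. For arbitrarily large $m$, there are a training set and an $\varepsilon$ with $L\asymp\log m$ such that:*

*(i) a synthetic set of size $m$, with nonnegative weights summing to one, has error at most $\varepsilon$;*

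*(ii) every coreset with error at most $2\varepsilon$ has size at least $c\,mL$.*

### 3.2 Residual structure: A trace–rank inequality

The scale $\ell$ always ranges over $\{1,2,4,\dots\}$. Let $p_\ell(j)=\ell^{-1}(1-1/\ell)^{j-1}$, $j\ge1$, be the geometric law with mean $\ell$. Define the unit vectors

$$\phi_\ell(x)=\bigoplus_{j\ge1}\sqrt{p_\ell(j)}\;\theta(x)^{\otimes2j},\qquad K_\ell(t)=\langle\phi_\ell(x),\phi_\ell(x')\rangle=\frac{t^2}{\ell-(\ell-1)t^2}.$$

These features resolve distances of order $\ell^{-1/2}$. Given a synthetic set, let

$$V_\ell=\operatorname{span}_j\phi_\ell(\tilde x_j),\qquad r_\ell(x)=\operatorname{dist}(\phi_\ell(x),V_\ell)^2,\qquad \tau_\ell=\frac1n\sum_ir_\ell(x_i).$$

The *resolution* $\ell(x)$ is the smallest $\ell<2^L$ with $r_\ell(x)>1/2$. If there is none, set $\ell(x)=2^L$.

**Lemma 3.3** (Residuals of an accurate synthetic set)**.** *Assume A1, and let $\mathcal S$ have size $m$ and error at most $\varepsilon$.*

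*(i) $\sum_\ell\ell^{-s}\tau_\ell^2\le CA^2m\varepsilon^2$.*

*(ii) If $\ell<\ell(x)$, then $r_\ell(x)\le2\ell/\ell(x)$.*

*(iii) Put $\rho_\ell=4\sqrt{\log(7m)/\ell}$. Any set of training samples with $r_\ell\le1/2$ and pairwise distances at least $\rho_\ell$ has fewer than $7m$ elements.*

*(iv) If $s=1/2$, then $\frac1n\sum_i\ell(x_i)^{-1/4}\le CA\sqrt{mL}\,\varepsilon$. If $s=3/2$ and $m\varepsilon^2\le1$, then $\frac1n\sum_i\ell(x_i)^{-1/2}\le CA(m\varepsilon^2)^{1/3}$.*

*Remark* 3.4. Part (i) uses the positivity of the real weights within a class and nothing about the synthetic weights. It controls squared distances, which alone would be too weak for selection. Part (ii) supplies the missing strength: a residual passes from negligible to constant within a bounded number of scales, up to a geometric tail.

### 3.3 Geometric analysis: From residuals to coresets

Let

$$\Lambda_k=\min_{\dim V\le k}\ \frac1n\sum_i\operatorname{dist}(\Phi(x_i),V)$$

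be the mean distance from the per-sample gradients to the best subspace of dimension $k$.

**Lemma 3.5** (Subspace approximation and rounding)**.**

*(i) Under A2 and the hypotheses of Lemma 3.3,*
$$\Lambda_{2mL+1}\le \frac{CA}n\sum_i\ell(x_i)^{-\min\{s,1\}/2}.$$

*(ii) For any $\Phi$, round $k$ of Algorithm 1 produces a coreset of size at most $6k+4$ and error at most $(2\Lambda_k+3\varepsilon)/\sqrt k$.*

*Proof of Theorem 3.1.* Lemmas 3.3(iv) and 3.5(i) give $\Lambda_k\le CA^2\sqrt{mL}\,\varepsilon$ for all $k\ge2mL+1$. By Lemma 3.5(ii), round $k$ succeeds once $k\ge C'A^4mL$. Round $n$ also succeeds, because it leaves the uniform weights unchanged. The algorithm therefore stops by round $\lceil C'A^4mL\rceil$. □

### 3.4 A coreset that does not depend on the model

Define the clustering cost

$$Q_k=\min_{\mathcal C\subset\mathcal T,\ |\mathcal C|\le k}\ \frac1n\sum_i\operatorname{dist}(x_i,\mathcal C)^{1/2}.$$

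It is the $k$-median cost of the inputs in the metric $\|x-x'\|^{1/2}$.

**Theorem 3.6** (Gradient matching reduces to clustering)**.**

*(i) Assume A1 with $s=1/2$. If a synthetic set of size $m$ has error at most $\varepsilon$, then*
$$Q_{7mL}\le CA\sqrt{mL}\,(\log 7m)^{1/4}\,\varepsilon .$$

*(ii) From $\mathcal T$ and $k$ alone, one can draw in expected polynomial time a coreset $\mathcal S_k$ of size at most $3k$ such that*
$$\mathbb E\,\mathrm{err}_{\Phi'}(\mathcal S_k)^2\le CB^2Q_k^2/k$$
*for every map $\Phi'$ satisfying A3 with constant $B\ge1$.*

*Consequently, under the hypothesis of (i), every $k\ge CA^2B^2mL\sqrt{\log7m}$ gives $\mathbb E\,\mathrm{err}_{\Phi'}(\mathcal S_k)^2\le\varepsilon^2$ for each such $\Phi'$.*

Taking $\Phi'=\Phi$ extends the equivalence to model (a) on all datasets. Taking other $\Phi'$ gives transfer. If a synthetic set exists for one of the models (a)–(c), then the same random coreset attains its accuracy in each of them, with the size constant depending on the models.

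The theorem also applies to an objective averaged over $T$ training steps. One step satisfying A1 gives A1 for the average, with constant $A\sqrt T$. Condition A3 holds for the average if it holds at every step.

In the signal–noise model there are no clusters to exploit, and uniform sampling is already nearly optimal.

**Corollary 3.7** (Signal–noise model)**.** *Let $x_i=\mu+\Sigma^{1/2}\zeta_i$ be independent. Assume that $\zeta_i$ has independent, centered, unit-variance coordinates with bounded sub-Gaussian norm. Suppose $\|\mu\|\le1/2$, $\operatorname{tr}\Sigma\le1/8$ and $\operatorname{tr}\Sigma\ge C\|\Sigma\|_{\rm op}\log(n/\delta)$. In models (a)–(c), the following holds with probability at least $1-\delta$. Every synthetic set of size $m\le n/14$ satisfies*

$$\mathrm{err}_\Phi(\mathcal S)^2\ge\frac{c\sqrt{\operatorname{tr}\Sigma}}{m\sqrt{\log7m}},$$

*while $m$ uniform draws from $\mathcal T$ have expected squared error at most $C\sqrt{\operatorname{tr}\Sigma}/m$.*

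### 3.5 Consequences of removing the jump

**Theorem 3.8** (Feature matching)**.** *Consider model (d).*

*(i) If a synthetic set of size $m\le\varepsilon^{-2}$ has error at most $\varepsilon$, then Algorithm 1 returns a coreset with error at most $\varepsilon$ and size at most $Cm^{2/3}\varepsilon^{-2/3}$.*

*(ii) For every $m$ and every $0<\varepsilon\le m^{-2}$, there is a training set on which such a synthetic set exists and every coreset with error at most $\varepsilon$ has size at least $cm^{2/3}\varepsilon^{-2/3}$.*

If all samples are always active, then $\Phi(x)=z(x)$ and the class mean has zero error. On $n\ge\varepsilon^{-2}$ orthonormal inputs, a coreset then needs order $\varepsilon^{-2}$ points. The worst-case cost of replacing a synthetic set by a coreset is thus

$$\underbrace{\varepsilon^{-2}}_{\text{always active}},\qquad \underbrace{m^{2/3}\varepsilon^{-2/3}}_{\text{ReLU features}},\qquad \underbrace{m\log(1/\varepsilon)}_{\text{switching gradients}}.$$

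## 4 Discussion

Averaging is a powerful way to match gradients that are linear in the data. Once the activity indicators vary with the head, a synthetic set must also reproduce where the samples lie. Real samples do this nearly as well as any others, on every dataset.

The theorems concern the value of the matching objective. Any guarantee derived from that value passes to the coreset. For example, the nearest-prototype rule in the feature space of $\Phi$ agrees with its full-data version whenever the two smallest prototype distances differ by more than $2\varepsilon$. We do not claim that coresets match synthetic sets in test accuracy for every evaluator. A class mean can classify well while matching switching gradients poorly. This is consistent with Anonymous (n.d.), whose small initialization suppresses switching; our constant in A1 diverges as $\sigma\to0$.

The proofs use classwise matching, the squared distance, a bias coordinate and weighted coresets. We have not verified A3 for trained heads without perturbation. Pooled or cosine objectives, finite-width networks and trajectory matching are not covered. For model (a) with unequal input norms, a factor $\sqrt{\log m}$ remains between our upper and lower bounds.

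## References

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

Anonymous. Provable generalization of dataset condensation for classification via signal–noise dynamics. Manuscript under review, n.d.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

J. Beck. Sums of distances between points on a sphere. *Mathematika*, 31, 1984.

M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, 65, 2002.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

Y. Chen, W. Huang, and T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. *NeurIPS*, 2024.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

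S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 65, 2021.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

Y. Kinoshita, N. Nishikawa, and T. Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830, 2026.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

D. Krieg and J. Vybíral. New lower bounds for the integration of periodic functions. *Journal of Fourier Analysis and Applications*, 29, 2023.

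G. Lerman, M. McCoy, J. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15, 2015.

Y. Li, R. Wang, and D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50, 2021.

A. Maalouf, M. Tukan, N. Loo, R. Hasani, M. Lechner, and D. Rus. On the size and approximation error of distilled datasets. *NeurIPS*, 2023.

B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

T. Mittal, A. Mehra, and J. Kimball. Rethinking dataset distillation for classification: Do distilled sets outperform coresets? arXiv:2606.18209, 2026.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.

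T. Wang, J.-Y. Zhu, A. Torralba, and A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

B. Zhao and H. Bilen. Dataset condensation with distribution matching. *WACV*, 2023.

B. Zhao, K. R. Mopuri, and H. Bilen. Dataset condensation with gradient matching. *ICLR*, 2021.

# A Verification of the Assumptions

This appendix proves Proposition 2.2. If $\Phi$ has Gram kernel $\omega\omega'\sum_qa_qt^q$, then

$$\Big\|\int\Phi\,d\eta\Big\|^2=\sum_qa_q\|M_q(\eta)\|^2 .$$

For such maps, A1 and A2 follow from bounds on the coefficients $a_q$.

**A2 with $s=1/2$ implies A3.** On $\mathcal T$ we have $0\le t\le1$ and $1-t\le\|x-x'\|^2/2$. Hence

$$\|M_q(\delta_x-\delta_{x'})\|^2=(\omega-\omega')^2+2\omega\omega'(1-t^q)\lesssim\min\{1,(q+1)\|x-x'\|^2\}.$$

Summing against $(q+1)^{-3/2}$ gives at most $C\|x-x'\|$.

**Models (b) and (d).** By the arc-cosine formulas (Cho & Saul, 2009), the Gram kernels are $\omega\omega'\,t\kappa_0(t)/2$ and $\omega\omega'\kappa_1(t)/2$, where

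$$\kappa_0(t)=\frac12+\frac{\arcsin t}\pi,\qquad \kappa_1(t)=\frac1\pi+\int_0^t\kappa_0(u)\,du .$$

Both have nonnegative coefficients, and their odd coefficients vanish beyond degree one. The series of $\arcsin$ gives $a_{2j}\asymp j^{-3/2}$ in (b) and $a_{2j}\asymp j^{-5/2}$ in (d), for $j\ge1$.

**Model (c).** The kernel is defined by $G_0=\Theta_0=t$ and

$$G_h=\kappa_1\circ G_{h-1},\qquad\Theta_h=\Theta_{h-1}\cdot(\kappa_0\circ G_{h-1})+G_h .$$

All these series have nonnegative coefficients, and $\kappa_0\circ G_{h-1}$ has constant term at least $1/2$. Thus $\Theta_H$ dominates $2^{1-H}t\kappa_0(t)$ coefficientwise, which gives A1. Chen & Xu (2021) prove that the $q$th Maclaurin coefficient of $\Theta_H$ is $O_H(q^{-3/2})$, which gives A2.

**Model (a), condition A1.** Condition on $\bar w$ and put $h=(y\bar w-e_0)/\sigma$, so that $\|h\|\le(R+1)/\sigma$. Define

$$\Delta(u)=\int\mathbb 1\{\langle u,z\rangle<0\}\,z\,d\eta .$$

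The conditional squared error in (a) is $J=\mathbb E\|\Delta(g+h)\|^2$. The squared error in (b) is $\mathbb E\|\Delta(g)\|^2$. They agree if $h=0$.

Otherwise let $U=\{u:\langle u,h\rangle\ge-\|h\|\}$. On $U$, the density of $g+h$ relative to that of $g$ is at least $\gamma=e^{-\|h\|-\|h\|^2/2}$. Therefore $\mathbb E[\|\Delta(g)\|^2;g\in U]\le J/\gamma$.

Almost surely, $\Delta(g)+\Delta(-g)=M_1(\eta)$. The symmetric slab $U\cap(-U)$ has probability above $1/2$, so $\|M_1(\eta)\|^2\le8J/\gamma$. If $g\notin U$, then $-g\in U$ and $\|\Delta(g)\|^2\le2\|M_1(\eta)\|^2+2\|\Delta(-g)\|^2$. It follows that $\mathbb E\|\Delta(g)\|^2\le19J/\gamma$. Averaging over $\bar w$ transfers A1 from (b) to (a).

**Model (a), condition A3.** Given $\bar w$ and the other coordinates of $w$, the bias has density at most $1/\sigma$. The activities of $x$ and $x'$ therefore differ with probability at most

$$\sigma^{-1}\,\mathbb E|\langle w,z-z'\rangle|\le(1+R/\sigma)\|x-x'\|.$$

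The quantity $\|\Phi(x)-\Phi(x')\|^2$ is at most twice this probability plus $\|x-x'\|^2$. This proves A3.

**Model (a), condition A2.** Suppose $\bar w=0$ and $\omega$ is constant on $\mathcal T$. The activity is then $\mathbb 1\{\langle yg,\theta\rangle<\beta\}$ with the common threshold $\beta=1/(\sigma\omega)$. The Gram kernel on $\mathcal T$ is $\omega^2t\sum_qh_q^2t^q$, where $h_q$ are the normalized Hermite coefficients of this step function.

Let $\varphi$ be the standard normal density and $Z\sim\mathcal N(0,1)$. Then $h_0^2\le1$ and $h_{q+1}^2=\varphi^{(q)}(\beta)^2/(q+1)!$. Fourier inversion gives $|\varphi^{(q)}(\beta)|\le\mathbb E|Z|^q$. Stirling's formula gives $(\mathbb E|Z|^q)^2\lesssim q!/\sqrt{q+1}$. Hence $h_q^2\lesssim(q+1)^{-3/2}$. □

# B Missing Proofs

## B.1 Proof of Lemma 3.3

For (i), write $\eta=\eta_{\mathcal S}$, $M_q=M_q(\eta)$ and $\theta_0=\langle\theta,e_0\rangle=1/\omega$. Consider the finite-rank operator

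$$E_\ell=\int\omega\,\theta_0^2\;\phi_\ell\otimes\phi_\ell\;d\eta .$$

Since $\|\phi_\ell\|=1$, its trace is $\langle M_2,e_0\otimes e_0\rangle$.

Let $P$ be the orthogonal projection onto $V_\ell$. The synthetic samples contribute nothing to $\operatorname{tr}((I-P)E_\ell)$, and $\omega\theta_0^2\ge1/\sqrt2$ on $\mathcal T$. Since $P$ has rank at most $m$,

$$\frac{\tau_\ell}{\sqrt2}\le\operatorname{tr}((I-P)E_\ell)=\operatorname{tr}E_\ell-\operatorname{tr}(PE_\ell)\le\|M_2\|+\sqrt m\,\|E_\ell\|_F. \tag{1}$$

Next, $K_\ell(t)^2=\sum_{j\ge2}b_\ell(j)t^{2j}$ with $b_\ell(j)=(j-1)\ell^{-2}(1-1/\ell)^{j-2}$. Hence

$$\|E_\ell\|_F^2=\sum_{j\ge2}b_\ell(j)\Big\|\int\omega\,\theta_0^2\,\theta^{\otimes2j}d\eta\Big\|^2\le\sum_{j\ge2}b_\ell(j)\|M_{2j+2}\|^2 .$$

The inequality holds because each integral is a contraction of $M_{2j+2}$ with the unit tensor $e_0\otimes e_0$. Summing over dyadic scales gives

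$$\sum_\ell\ell^{-s}b_\ell(j)\le e^2j\sum_\ell\ell^{-2-s}e^{-j/\ell}\lesssim(j+1)^{-1-s}.$$

Now square (1), multiply by $\ell^{-s}$ and sum over $\ell$. This yields

$$\sum_\ell\ell^{-s}\tau_\ell^2\lesssim m\sum_{j\ge1}j^{-1-s}\|M_{2j}\|^2,$$

and A1 completes the proof of (i).

For (ii), the formula for $K_\ell$ gives

$$K_{2\ell}=\frac{K_\ell}{2-K_\ell}=\sum_{j\ge1}2^{-j}K_\ell^{\,j}.$$

Residuals depend only on the kernel. We may therefore compute $r_{2\ell}$ with the feature map $\bigoplus_j2^{-j/2}\phi_\ell^{\otimes j}$. In this representation, the synthetic features lie in $\bigoplus_jV_\ell^{\otimes j}$. Projecting onto this larger space gives

$$1-r_{2\ell}(x)\le\sum_{j\ge1}2^{-j}(1-r_\ell(x))^j=\frac{1-r_\ell(x)}{1+r_\ell(x)}.$$

Equivalently, the odds $r_\ell/(1-r_\ell)$ at least double when $\ell$ doubles. At scale $\ell(x)/2$ the odds are at most one. At any scale $\ell<\ell(x)$ they are thus at most $2\ell/\ell(x)$, and so is $r_\ell(x)$.

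For (iii), let $W_j$ be the span of the synthetic tensors $\theta^{\otimes2j}$, and put $\tilde r_j(x)=\operatorname{dist}(\theta(x)^{\otimes2j},W_j)^2$. The inclusion $W_{j+1}\subset W_j\otimes(\mathbb R^{d+1})^{\otimes2}$ shows that $\tilde r_j$ is nondecreasing in $j$. Set $j_0=\lceil\ell/4\rceil$. Since $V_\ell\subset\bigoplus_jW_j$,

$$r_\ell\ge\sum_jp_\ell(j)\tilde r_j\ge(1-1/\ell)^{j_0-1}\tilde r_{j_0}\ge\tfrac34\tilde r_{j_0}.$$

If $r_\ell(x)\le1/2$, the projection of $\theta(x)^{\otimes2j_0}$ onto $W_{j_0}$ therefore has squared norm at least $1/3$.

On $\mathcal T$ we have $1-t^2=\|z\wedge z'\|^2/(\omega\omega')^2\ge\|x-x'\|^2/4$. Two samples at distance at least $\rho_\ell$ thus satisfy $t^{2j_0}\le e^{-\ell\rho_\ell^2/16}=1/(7m)$.

Suppose there were $7m$ such samples. The Gram matrix of their tensors would have operator norm at most $2$. Their squared projections onto $W_{j_0}$ would then sum to at most $2\dim W_{j_0}\le2m$. This contradicts the lower bound $7m/3$.

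For (iv), Markov's inequality shows that the fraction of samples with resolution $\ell<2^L$ is at most $2\tau_\ell$. If $s=1/2$, then Cauchy–Schwarz and (i) give

$$\frac1n\sum_i\ell(x_i)^{-1/4}\le2\sum_{\ell<2^L}\ell^{-1/4}\tau_\ell+2^{-L/4}\le CA\sqrt{mL}\,\varepsilon .$$

If $s=3/2$, put $\ell_0=(m\varepsilon^2)^{-2/3}<2^L$. Part (i) gives $\tau_\ell\le CA\sqrt m\,\varepsilon\,\ell^{3/4}$, so

$$\frac1n\sum_i\ell(x_i)^{-1/2}\le CA\sqrt m\,\varepsilon\sum_{\ell\le\ell_0}\ell^{1/4}+\ell_0^{-1/2}\le CA(m\varepsilon^2)^{1/3}.\qquad\square$$

## B.2 Proof of Lemma 3.5

For (i), define the odd features $\phi'_\ell=\bigoplus_j\sqrt{p_\ell(j)}\,\theta^{\otimes(2j-1)}$, and let $V'_\ell$ be their span over the synthetic samples. Since $\phi_\ell=\phi'_\ell\otimes\theta$, we have $V_\ell\subset V'_\ell\otimes\mathbb R^{d+1}$. Hence $\operatorname{dist}(\phi'_\ell(x),V'_\ell)^2\le r_\ell(x)$. Set

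$$\Psi=\omega\Big(1\oplus\bigoplus_\ell\ell^{-s/2}(\phi_\ell\oplus\phi'_\ell)\Big),\qquad W=\mathbb R\oplus\bigoplus_{\ell<2^L}(V_\ell\oplus V'_\ell).$$

Then $\dim W\le2mL+1$. For $x\in\mathcal T$, Lemma 3.3(ii) gives

$$\operatorname{dist}(\Psi(x),W)^2\lesssim\sum_{\ell<\ell(x)}\frac{\ell^{1-s}}{\ell(x)}+\sum_{\ell\ge\ell(x)}\ell^{-s}\lesssim\ell(x)^{-\min\{s,1\}}. \tag{2}$$

Keeping only the scale in $[j,2j)$ shows that $\sum_\ell\ell^{-s}p_\ell(j)\ge cj^{-1-s}$. By A2, we obtain $\|\int\Phi\,d\eta\|\le CA\|\int\Psi\,d\eta\|$ for every $\eta$ supported on $\mathcal T$.

The assignment $\Psi(x_i)\mapsto\Phi(x_i)$ therefore defines a linear map $T$ of norm at most $CA$. Extend it by zero on the orthogonal complement of the span of the $\Psi(x_i)$. Then $\operatorname{dist}(\Phi(x_i),TW)\le CA\operatorname{dist}(\Psi(x_i),W)$, and (2) proves (i).

For (ii), the projection onto an optimal subspace is feasible in Step 1. The computed value is therefore at most $\Lambda_k+\varepsilon$. The trace constraint gives $\dim V\le2k$. Since $I-X\succeq I/2$ on the invariant subspace $V^\perp$, we have $\operatorname{dist}(\Phi(x_i),V)\le2\|(I-X)\Phi(x_i)\|$. The average $\bar\delta$ of the $\delta_i$ is thus at most $2\Lambda_k+3\varepsilon$.

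We now describe the rounding. Encode weights $u_i$ by $v_i=2k\delta_iu_i/\bar\delta$. Start from $u_i=1/n$, and call the corresponding vector $v^0$, so that $\sum_iv_i^0=2k$. Put $\xi_i=P_{V^\perp}\Phi(x_i)/\delta_i$, so that $\|\xi_i\|\le1$. With $\{\cdot\}$ denoting the fractional part, define

$$F(v)=\Big\|\sum_i(v_i-v_i^0)\xi_i\Big\|^2+2\sum_i\{v_i\}(1-\{v_i\}).$$

Initially $F\le4k$. We preserve $\sum_iu_i$, $\sum_iv_i$ and $\sum_iu_iP_V\Phi(x_i)$. These are at most $2k+2$ linear constraints on $v$.

Suppose $f>4k+4$ coordinates are nonintegers. The directions supported on them that respect the constraints form a space of dimension greater than $f/2$. The quadratic form $h\mapsto\|\sum_ih_i\xi_i\|^2$ has trace at most $f$ on this space. Its smallest eigenvalue is thus at most $2$. Let $h$ be a corresponding unit eigenvector.

Move from $v$ along $h$ and along $-h$, in each case until another coordinate becomes an integer. The function $F$ is concave on the resulting segment. Hence one endpoint does not increase $F$, and we move to it.

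After at most $n$ steps, at most $4k+4$ coordinates are nonintegers. All coordinates remain nonnegative, and at most $2k$ are positive integers. The final $u$ is therefore a probability vector with at most $6k+4$ nonzero entries. Its error lies in $V^\perp$ and has squared norm at most $(\bar\delta/2k)^2F(v)\le\bar\delta^2/k$. □

## B.3 Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* For (i), for each $\ell<2^L$ take a maximal $\rho_\ell$-separated subset of $\{x\in\mathcal T:r_\ell(x)\le1/2\}$. Let $\mathcal C$ be the union of these sets together with $x_1$. Lemma 3.3(iii) gives $|\mathcal C|\le7mL$.

If $\ell(x)\ge2$, then $\operatorname{dist}(x,\mathcal C)\le\rho_{\ell(x)/2}$. Otherwise $\operatorname{dist}(x,\mathcal C)\le2$. In both cases,

$$\operatorname{dist}(x,\mathcal C)^{1/2}\lesssim(\log7m)^{1/4}\,\ell(x)^{-1/4}.$$

Averaging and applying Lemma 3.3(iv) proves (i).

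For (ii), metric $k$-median has a polynomial-time approximation within a factor $7$ (Charikar et al., 2002). Use it to assign each $x_i$ to a center $o_i$, with average cost $\widehat Q\le7Q_k$. If $\widehat Q=0$, output the centers weighted by their cluster masses. Otherwise set

$$\delta_i=\|x_i-o_i\|^{1/2}+\widehat Q,\qquad v_i=\frac{k\delta_iu_i}{2\widehat Q},$$

starting from $u_i=1/n$. The initial values satisfy $\sum_iv_i^0=k$.

We use a variant of pivotal sampling (Deville & Tillé, 1998). While some cluster contains two noninteger coordinates $v_i,v_{i'}$, add $a$ to $u_i$ and subtract $a$ from $u_{i'}$. The increment $a$ is the first positive or the first negative value at which one of $v_i,v_{i'}$ becomes an integer. Choose between these two values so that $a$ has conditional mean zero.

Each $v_i$ is a martingale confined to its initial unit interval, so its final variance is at most $v_i^0$. For two samples in one cluster, A3 and the triangle inequality give $\|\Phi'(x_i)-\Phi'(x_{i'})\|^2\le B^2(\delta_i^2+\delta_{i'}^2)$. Orthogonality of martingale increments yields

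$$\mathbb E\,\mathrm{err}_{\Phi'}^2\le B^2\sum_i\delta_i^2\operatorname{Var}(u_i)=\frac{4B^2\widehat Q^2}{k^2}\sum_i\operatorname{Var}(v_i)\le\frac{4B^2\widehat Q^2}k .$$

The final support has size at most $k+\sum_iv_i$, and $\mathbb E\sum_iv_i=k$. Repeat the procedure until $\sum_iv_i\le2k$. This event has probability at least $1/2$, so conditioning on it at most doubles the bound. The last assertion of the theorem follows from (i), (ii) and the monotonicity of $Q_k$. □

*Proof of Corollary 3.7.* Apply the Hanson–Wright inequality (Rudelson & Vershynin, 2013) and a union bound. With probability at least $1-\delta$,

$$\|x_i-\mu\|^2\le2\operatorname{tr}\Sigma,\qquad\|x_i-x_{i'}\|^2\ge\operatorname{tr}\Sigma\qquad(i\ne i').$$

In particular $\|x_i\|\le1$. Take the smallest scale $\ell$ with $\rho_\ell\le\sqrt{\operatorname{tr}\Sigma}$. By Lemma 3.3(iii), fewer than $7m\le n/2$ samples have $r_\ell\le1/2$, so $\tau_\ell\ge1/4$. Lemma 3.3(i) then gives

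$$m\,\mathrm{err}_\Phi^2\gtrsim\ell^{-1/2}\gtrsim\sqrt{\operatorname{tr}\Sigma/\log7m}.$$

For uniform draws, the expected squared error is $\frac1{2mn^2}\sum_{i,i'}\|\Phi(x_i)-\Phi(x_{i'})\|^2$. Condition A3 gives the upper bound. □

## B.4 Proof of Theorem 3.2

**Reduction to energy.** For a signed measure of total mass zero, let $\mathcal E(\eta)=-\iint\|x-x'\|\,d\eta\,d\eta$. Let $b=1/\sigma$ in model (a) and $b=0$ in model (b).

For inputs of norm at most $2\lambda$, integrate over the bias and use that $\varphi$ is Lipschitz. The two activities differ with probability $\sqrt{2/\pi}\,\varphi(b)\|x-x'\|+O(\lambda^2)$. The quantity $\|\Phi(x)-\Phi(x')\|^2$ equals this probability up to $O(\lambda^2)$.

Let $\eta$ be a difference of probability measures on the ball of radius $2$. After all points are multiplied by $\lambda$, the squared matching error is therefore

$$c_b\lambda\,\mathcal E(\eta)+O(\lambda^2),\qquad c_b=\varphi(b)/\sqrt{2\pi}. \tag{3}$$

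**The data.** For a large integer $\nu$, put

$$M=4^{6\nu},\qquad\alpha=2^{-4\nu-1},\qquad \varrho_j=4^{-j},\qquad a_j=\alpha\varrho_j^{-1/2}\qquad(3\nu\le j<4\nu).$$

Then $\sum_ja_j\le1/2$ and $\varrho_j\ge M^{-2/3}$. Take orthonormal vectors $e_1,\dots,e_M$ and $f_{3\nu},\dots,f_{4\nu-1}$. Give mass $a_j/M$ to each point $e_i+\varrho_jf_j$, and divide the remaining mass equally among the $e_i$. All masses are rational, so this is the empirical measure of a training set.

**The synthetic set.** Let $p=\sum_ja_j\varrho_jf_j$, $\varrho=\varrho_{3\nu}$, $v_*=\varrho p/\|p\|$ and $a_*=\|p\|/\varrho$. Then $a_*\le2\alpha\varrho^{-1/2}\le1$. Give mass $a_*/M$ to each $e_i+v_*$ and mass $(1-a_*)/M$ to each $e_i$. This uses $m=2M$ points.

Around each center, the difference of the two measures is $1/M$ times a translate of

$$\chi=\sum_ja_j(\delta_{\varrho_jf_j}-\delta_0)-a_*(\delta_{v_*}-\delta_0).$$

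This measure has zero mass and zero mean. The total energy is

$$\frac1M\mathcal E(\chi)-\frac{M-1}M\iint\sqrt{2+\|v-v'\|^2}\;d\chi\,d\chi .$$

Since $0\le\|v\|+\|v'\|-\|v-v'\|\le2\min\{\|v\|,\|v'\|\}$, we have

$$\mathcal E(\chi)\lesssim\alpha^2\sum_{j,j'}2^{-|j-j'|}\lesssim\alpha^2\nu .$$

In the double integral, the constant and quadratic Taylor terms vanish. The remainder is at most

$$C\|\chi\|_{\rm TV}\int\|v\|^4d|\chi|\lesssim\alpha\varrho^{7/2}\lesssim\alpha^2/M.$$

The synthetic set therefore has energy at most $C_0\alpha^2\nu/M$.

**Coresets.** Let $\eta_{ij}$ be the coreset mass minus the data mass at $e_i+\varrho_jf_j$. The Gaussian representation of the Euclidean distance gives

$$\mathcal E(\eta)=\frac1{2\sqrt\pi}\int_0^\infty u^{-3/2}\iint e^{-u\|x-x'\|^2}d\eta\,d\eta\;du .$$

On the data, the Gaussian kernel matrix is a tensor product. Its first factor is $(1-e^{-2u})I+e^{-2u}\mathbf 1\mathbf 1^\top$. Its second factor is $\beta\beta^\top+\operatorname{diag}(1-\beta_j^2)$, where $\beta_j=e^{-u\varrho_j^2}$ and the entry for the center is $1$. Dropping the positive semidefinite term $\beta\beta^\top$ and integrating over $u$ gives

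$$\mathcal E(\eta)\gtrsim\sum_j\Big[\varrho_j\sum_i\eta_{ij}^2+\varrho_j^2\Big(\sum_i\eta_{ij}\Big)^2\Big]. \tag{4}$$

Suppose the coreset has at most $\gamma M\nu$ points, with $\gamma\le1/8$. For at least half of the indices $j$, it contains at most $2\gamma M$ of the points $e_i+\varrho_jf_j$. Fix such a $j$.

- If those selected points have total weight at most $a_j/2$, the bracket in (4) is at least $\alpha^2\varrho_j/4\ge\alpha^2M^{-2/3}/4$.
- Otherwise their values $\eta_{ij}$ sum to at least $a_j/4$. By Cauchy–Schwarz, the bracket is at least $\alpha^2/(32\gamma M)$.

For a small constant $\gamma$ and all large $\nu$, the energy thus exceeds $10C_0\alpha^2\nu/M$.

Finally, scale by $\lambda=M^{-2}$, which is $o(\alpha^2/M)$, and set $\varepsilon^2=2c_b\lambda C_0\alpha^2\nu/M$. For large $\nu$, (3) shows that the synthetic error is at most $\varepsilon$ and that every such coreset has error above $2\varepsilon$. Moreover $L\asymp\nu\asymp\log m$. □

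## B.5 Proof of Theorem 3.8

For (i), Lemmas 3.3(iv) and 3.5(i) give $\Lambda_k\lesssim(m\varepsilon^2)^{1/3}$ for $k\ge2mL+1$. We also have $mL\lesssim m(m\varepsilon^2)^{-1/3}=m^{2/3}\varepsilon^{-2/3}$. By Lemma 3.5(ii), the algorithm stops by round $Cm^{2/3}\varepsilon^{-2/3}$.

For (ii), put $\varrho=c_1(m\varepsilon^2)^{1/3}$ with a small constant $c_1\le1/2$. Then $\varrho\le1/(2m)$. Take the $n$ training points $e_i/2+\varrho f_{ij}$, for $i\le m$ and $j\le n/m$, where all the $e_i$ and $f_{ij}$ are orthonormal. The synthetic set consists of the $e_i/2$ with equal weights.

Write $Y_i=\langle g,z(e_i/2)\rangle$ and $g_{ij}=\langle g,f_{ij}\rangle$. Then

$$(Y_i+\varrho g_{ij})_+-(Y_i)_+=\varrho g_{ij}\mathbb 1\{Y_i>0\}+R_{ij},\qquad0\le R_{ij}\le(\varrho|g_{ij}|-|Y_i|)_+ .$$

Each $Y_i$, and each pair $(Y_i,Y_{i'})$ with $i\ne i'$, has a bounded density and is independent of the $g_{ij}$. Hence $\mathbb ER_{ij}^2\lesssim\varrho^3$, and $\mathbb ER_{ij}R_{i'j'}\lesssim\varrho^4$ for $i\ne i'$. The synthetic error is therefore at most

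$$\varrho/\sqrt n+C\sqrt{\varrho^3/m+\varrho^4}.$$

This is at most $\varepsilon$ when $c_1$ is small and $n$ is large.

For a coreset of size $N$, use $\mathbb E[g\langle g,z\rangle_+]=z/2$ and Bessel's inequality:

$$\mathrm{err}_\Phi^2\ge\frac14\|M_1(\eta_{\mathcal S})\|^2\ge\frac{\varrho^2}4\Big(\frac1N-\frac1n\Big).$$

For large $n$, error at most $\varepsilon$ forces $N\ge\varrho^2/(5\varepsilon^2)=c\,m^{2/3}\varepsilon^{-2/3}$. □
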